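# The capacity of frequency modulation in gated hetero-associative networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hetero-associative networks can separate periodic sequences of patterns that have been mixed into one signal, a task known as generalized frequency modulation. The receiver proposed for it makes a positive fraction of errors at every load $\gamma=K/N>0$. We determine how far it can be improved without changing the learning rule. We take $K$ random binary patterns per sequence and allow finitely many layers of $N$ Ising neurons, wired by the ordinary and one-step-shifted Hebbian matrices of each sequence. The network may follow any gating schedule at positive temperature whose length does not grow with $N$. For two sequences with any integer frequency ratio, the fraction of errors can be made arbitrarily small if and only if $\gamma\le2$. For $L$ sequences of equal frequency we find the optimal magnetization exactly. Under majority mixing the critical load is $1+(1+o(1))(12/\pi L)^{2/3}$ for large $L$, so it does not vanish as more sequences share the signal. Finally, a specific zero-temperature receiver with three free layers has its threshold at $\gamma\sim4/(\pi(3L)^{1/3})$.

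## 1 Introduction

Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi [1] extended Kosko's bidirectional memory [2] to three layers and gave it two dynamical tasks. In the first, shifted Hebbian couplings are switched on in turn, so that the layers replay a stored sequence. In the second, called *generalized frequency modulation*, a slow and a fast sequence are mixed, and each output layer extracts one of them through an ordinary Hebbian matrix. For the sign of the mixture, their signal-to-noise analysis gives the magnetization
$$m=\operatorname{erf}\Big(\frac1{2\sqrt{2\gamma}}\Big),$$
which is below one at every positive load. For a majority of many sequences, the same estimate requires $\gamma=O(1/L)$, where $L$ is their number.

This receiver ignores the order of the patterns, although the couplings of the first task record it. We ask what can be achieved when the ingredients of the two tasks are combined in every possible way. We keep both kinds of Hebbian matrix and optimize over the number of layers, the wiring and the gating schedule, all independent of $N$, at positive temperature.

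For the two-sequence signals of [1], arbitrarily accurate demodulation is possible exactly up to $\gamma=2$, where the formula above gives $m\approx0.28$. For any fixed number of sequences of equal frequency, it is possible at least up to $\gamma=1$, and one scalar equation gives the optimal magnetization at every load. The optimal networks use many layers, but three already improve the scale $1/L$ to $L^{-1/3}$.

Later work on disentanglement has concerned static mixtures. It uses repulsion between layers [3, 4], dreaming kernels [5] or, to reach larger loads, many-body couplings [6]. For the recall of one sequence without an input stream, the shifted Hebbian rule has capacity about $0.27$ [7, 8], the pseudo-inverse rule reaches one [9], and dense rules go further [10]. Our construction for $\gamma\le1$ is essentially the pseudo-inverse rule followed by time averaging. We know of no earlier upper bound for frequency modulation, nor of a pairwise Hebbian receiver that is arbitrarily accurate above load one.

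Two ideas are borrowed from approximate message passing. The alternation of linear filters and divergence-free denoisers comes from [11, 12]. The strategy of bounding all iterative algorithms by a scalar Gaussian channel comes from [13, 14]. The closest result is that of Dudeja, Liu and Ma [15], who treat one signal and one symmetric matrix, so that the best filter is a function of the eigenvalues. Here the matrices do not commute and the filter also acts across time. The main new steps are a closed-form solution of this filtering problem and a reduction of arbitrary networks to it.

Section 2 defines the networks and gives the general solution. Section 3 applies it to two sequences (Sec. 3.1) and to many (Sec. 3.2), and then treats three layers (Sec. 3.3). Section 4 discusses the scope of the results. The proofs are in Apps. A–D.

## 2 Gated receivers: theory

### 2.1 Definitions

There are $L\ge2$ sequences, also called *channels*. Channel $c$ consists of patterns $\xi^{c,\mu}\in\{-1,+1\}^N$, $\mu\in\mathbb Z_K$. All entries are independent Rademacher variables, and $K/N\to\gamma\in(0,\infty)$. Let $\Xi_c$ be the $N\times K$ pattern matrix and $S$ the cyclic shift $Se_\mu=e_{\mu+1}$. The *kernels* are
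$$J^c_d=\frac1N\sum_\mu\xi^{c,\mu+d}(\xi^{c,\mu})^{T}=\frac1N\Xi_cS^d\Xi_c^T,\qquad d\in\{-1,0,1\}.\tag{2.1}$$
These are the couplings of Tasks 4 and 5 of [1]. The signal is
$$s(t)=F\Big(\sum_{c=1}^L\xi^{c,\nu_c(t)}\Big),\qquad F(u)=u/L\quad\text{or}\quad F(u)=\operatorname{sign}u,$$
where $F$ acts entrywise and $\operatorname{sign}0=+1$. We consider two settings:

- *Equal frequencies:* $\nu_c(t)=t$ for all $c$.
- *Frequency ratio $\Delta\in\{1,2,\dots\}$:* $L=2$, $\nu_1(t)=\lfloor t/\Delta\rfloor$ and $\nu_2(t)=t$.

The kernels are invariant under cyclic relabelling, so they do not tell the receiver which patterns are currently being sent.

A *gated network* has finitely many layers of size $N$. Some are clamped to copies of $s(t)$, for $t$ in a finite window around $0$. The others consist of Ising neurons and start in uniformly random states. Two layers $a\neq b$ may be wired by one of the kernels, denoted $J^{ab}$, with $J^{ba}=(J^{ab})^T$. At each step of a finite schedule, the neurons of one free layer $a$ are redrawn independently according to
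$$\mathbb P(\sigma^a_i=+1)=\frac{1+\tanh h_i}2,\qquad h=\theta\mathbf 1+\sum_{b\ne a}g_{ab}J^{ab}\sigma^b.\tag{2.2}$$
The real numbers $g_{ab}=g_{ba}$ and $\theta$ may change from step to step, and they absorb the inverse temperature. The architecture, the window and the schedule depend neither on $N$ nor on the patterns.

The Mattis magnetization of an output layer for channel $c$ is
$$m=\lim_{N\to\infty}\frac1N\,\mathbb E\,\sigma^{\rm out}\cdot\xi^{c,0}.$$
The limit exists by App. A. Let $m_{\rm opt}$ be its supremum over gated networks. We call the signal *demodulable* if $m_{\rm opt}=1$ for every channel.

### 2.2 The self-consistency equation

The answer is expressed through a single-site problem. Let $\xi^1,\dots,\xi^L$ be independent signs. We observe $s=F(\sum_c\xi^c)$ and $y^c=\sqrt x\,\xi^c+z^c$, where the $z^c$ are independent standard Gaussians. Define
$$\hat\xi_x=\mathbb E[\xi^1\mid s,y^1,\dots,y^L],\qquad \mathcal E(x)=\mathbb E(\xi^1-\hat\xi_x)^2,\qquad w(x)=1-(1+x)\mathcal E(x).\tag{2.3}$$
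We have $0<w(x)<1$. Indeed $\mathcal E(x)>0$, while the best linear function of $y^1$ has error $1/(1+x)$ and differs from $\hat\xi_x$.

The kernels enter through the function
$$\Phi_\gamma(w)=\frac{\gamma}{\gamma-w}\cdot\frac{\gamma-1+w}{\gamma-1-w}\quad(0\le w<\gamma-1),\qquad \Phi_\gamma(w)=\infty\quad(w\ge\gamma-1).\tag{2.4}$$

**Theorem 1.** *Consider $L\ge2$ channels of equal frequency, with either choice of $F$, at any load $\gamma>0$. Let $x_*$ be the smallest nonnegative solution of*
$$1+x=\Phi_\gamma(w(x)).\tag{2.5}$$
*Then $m_{\rm opt}=\mathbb E|\hat\xi_{x_*}|<1$. If (2.5) has no solution, we put $x_*=\infty$, and the signal is demodulable.*

The proof is in App. C. The variable $x$ is the signal-to-noise ratio that the synapses add to the direct observation of a site. The theorem says that a network can push it up to $x_*$ and no further.

Since $w$ ranges in $(0,1)$, the pole of (2.4) singles out the loads one and two. Both have a geometric meaning. Below load one the patterns are linearly independent, so the kernels determine a linear map that sends each pattern to the next. Below load two the pairs $(\xi^{c,\mu},\xi^{c,\mu+1})$ still lie in a proper subspace of $\mathbb R^{2N}$, which the kernels determine.

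## 3 Gated receivers: applications

### 3.1 Task 1: A slow and a fast sequence

We begin with the signals studied in [1].

**Theorem 2.** *Take two channels with any integer frequency ratio $\Delta\ge1$, mixed linearly or by the sign. The signal is demodulable by gated networks if and only if $\gamma\le2$. For $\gamma>2$, both channels satisfy*
$$m_{\rm opt}\le1-2^{-\Delta}\operatorname{erfc}\sqrt{(\Delta+1)x_\infty/2},\qquad x_\infty=\frac{3\gamma-2}{(\gamma-1)(\gamma-2)}.$$

The receiver of [1] performs worse on the sign than on the linear signal. By Theorem 2, neither this choice nor the frequency ratio affects the optimal capacity. The construction decodes the slow sequence first and then uses it to decode the fast one (App. D.1).

### 3.2 Task 2: Many sequences in one signal

For a majority of $L$ sequences, the overlap between the signal and each constituent is
$$r=\mathbb E\,s\xi^1\sim\sqrt{2/(\pi L)}.$$
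The one-step estimate of [1] becomes $\operatorname{erf}(r/\sqrt{2\gamma})$, which tends to zero at any fixed load. The optimal receiver behaves differently. Since $\Phi_\gamma$ is nonincreasing in $\gamma$, the demodulable loads form an interval. Let $\gamma_c(L)$ be its endpoint.

**Theorem 3.** *For $L$ channels of equal frequency mixed by the sign, $\gamma_c(L)\ge1$ for every $L$, and*
$$\gamma_c(L)=1+(1+o(1))\Big(\frac{12}{\pi L}\Big)^{2/3}\qquad(L\to\infty).$$

The load is counted per channel. One stream of $N$-bit words can therefore carry any fixed number of sequences, each of $N$ patterns, and a gated network can extract them all. The proof is in App. D.2.

### 3.3 Task 3: Many sequences and three layers

Part of the gain survives in the architecture of [1]. Arrange three free layers in a ring, each wired to the next by $J^1_1$, and wire the input layer to each of them by the same kernel. At every tick, update the next layer of the ring at zero temperature, with only its predecessor and the input switched on. If $\sigma(t)$ denotes the most recently updated layer, then
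$$\sigma(t+1)=\operatorname{sign}\big[J^1_1\big(\sigma(t)+\lambda s(t)\big)\big],\qquad\lambda=1/\sqrt2,\tag{3.1}$$
with $\sigma(0)$ uniformly random. Let $m_t=\lim_{N\to\infty}\mathbb E\,\sigma(t)\cdot\xi^{1,t}/N$.

**Theorem 4.** *Take $L$ channels of equal frequency mixed by the sign, and let $\gamma=\rho L^{-1/3}$ with $\rho>0$ fixed. For the dynamics (3.1),*
$$\lim_{L\to\infty}\lim_{t\to\infty}m_t=\begin{cases}1,&\rho<\rho_c,\\0,&\rho>\rho_c,\end{cases}\qquad\rho_c=\frac4{3^{1/3}\pi}\approx0.883 .$$

The ring acts like a phase-locked loop. It transports its current estimate along the sequence, so that weak evidence from successive ticks adds up. At small load it tolerates about $0.69\,\gamma^{-3}$ channels, against $O(\gamma^{-1})$ for the one-step receiver. The proof is in App. D.3.

## 4 Conclusions

For gated networks built on the kernels (2.1), the capacity of frequency modulation is two patterns per neuron of a layer for a pair of sequences. It tends to one for a majority of many sequences of equal frequency.

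The upper bounds allow arbitrary smooth Lipschitz processing and memory at each site (App. A), so more elaborate neurons of this kind would not help. They concern a number of updates and a window that stay fixed as $N\to\infty$, and they are not information-theoretic. They do not cover kernels with longer shifts, kernels linking different datasets, or many-body couplings.

The constructions give an arbitrarily small fraction of errors, rather than exact recovery, and we have not estimated how many layers they need. It remains open how the capacity of Theorem 4 grows towards that of Theorem 3 as layers are added.

## Appendix A. Single-site description of the dynamics

A *local algorithm* is an iteration
$$u^k_i=f_k(\omega_i,h^1_i,\dots,h^{k-1}_i),\qquad h^k=J^{c_k}_{d_k}u^k,\qquad k=1,\dots,\bar k,$$
with output $u^{\bar k+1}$. Here $\omega_i$ consists of finitely many bits $\xi_i^{c,t}$ and finitely many independent standard Gaussians. Each $f_k$ is a smooth function of real arguments with bounded derivatives of every positive order. The algorithm is *admissible* if the bits enter only through the signal.

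### A.1 The limit recursion

Define scalar random variables recursively by
$$\begin{aligned}
U_k&=f_k(\omega,H_1,\dots,H_{k-1}),\qquad b_{kj}=\mathbb E\,\partial U_k/\partial Z_j,\\
v_k(p)&=\mathbf 1_{p=d_k}U_k+\sum_{j<k,\;c_j=c_k}b_{kj}\,v_j(p-d_k),\qquad p\in\mathbb Z,\\
Y_k&=\sum_t\mathbb E[U_k\xi^{c_k,t}]\,\xi^{c_k,t+d_k}+Z_k,\qquad H_k=Y_k+\gamma v_k(0).
\end{aligned}\tag{A.1}$$
The $Z_k$ are centred, jointly Gaussian, and independent of $\omega$ and of all the bits, with
$$\mathbb EZ_kZ_j=\gamma\,\mathbf 1_{c_k=c_j}\sum_p\mathbb E\,v_k(p)v_j(p).\tag{A.2}$$

**Lemma A.1.** *The empirical law of $(\omega_i,h^1_i,\dots,h^{\bar k}_i)$ converges in probability, with its second moments, to the law of $(\omega,H_1,\dots,H_{\bar k})$.*

We use the following case of the Master Theorem of [16], in the non-Gaussian form proved in [17].

> Take finitely many independent $n\times n$ matrices $W$ with independent uniform entries $\pm n^{-1/2}$, and finitely many independent standard Gaussian vectors. Generate finitely many new vectors by multiplying by a $W$ or a $W^T$, and by applying entrywise smooth maps all of whose derivatives are polynomially bounded. Then empirical averages of such maps converge almost surely to expectations computed by the rule
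> $$Wx\ \mapsto\ \mathcal G[W,x]+\sum_y y\;\mathbb E\frac{\partial x}{\partial\mathcal G[W^T,y]},$$
> and by the same rule with $W$ and $W^T$ exchanged. The sum runs over earlier products $W^Ty$. The $\mathcal G$'s are centred Gaussians, independent of the initial variables, with $\mathbb E\,\mathcal G[W,x]\mathcal G[W,x']=\mathbb Exx'$. Those of different matrices are independent, $W^T$ counting as different from $W$.

*Proof.* We write the proof for one channel. The others are handled identically, with independent matrices.

*A block model.* Suppose that $\omega$ contains only bits with $|t|\le T$. Fix $P>2\bar k$, and put $n=\lceil K/P\rceil$ and $Q=\lfloor P/\gamma\rfloor+1$. Extend $\Xi$ to a $Qn\times Pn$ Rademacher matrix, and extend $\omega$ to the new rows. Obtain $\Xi'$ by redrawing the columns with $|t|\le T+\bar k$, so that $\Xi'$ is independent of $\omega$. Let $S'$ rotate cyclically each of the $n$ runs of $P$ consecutive columns. Consider the algorithm with fields
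$$h'^k=\frac1{Qn}\Xi'S'^{\,d_k}\Xi'^Tu'^k+\sum_t\mathbb E[U_k\xi^t]\,\xi^{t+d_k},\tag{A.3}$$
where the expectations are those of (A.1) at load $P/Q$.

Split the rows into $Q$ blocks $\alpha$ and the columns into residue classes $p$ modulo $P$. Then $\Xi'/\sqrt n$ consists of independent square matrices $W^{\alpha p}$, and $S'$ only permutes the classes. Hence the Master Theorem applies. To be precise, we write the bits as signs of Gaussians and replace the sign by $\tanh(\cdot/\delta)$. All maps are Lipschitz, so the error vanishes as $\delta\to0$.

Let $z_k^p=Q^{-1/2}\sum_\alpha(W^{\alpha p})^Tu'^{k,\alpha}$. The rule gives
$$z^p_k\mapsto\mathcal G^p[U_k]+\sum_{j<k}b_{kj}\,z_j^{p-d_j},$$
where the Gaussian families $\mathcal G^p$ are independent and $\mathbb E\,\mathcal G^p[U]\mathcal G^p[U']=\mathbb EUU'$. By induction,
$$z_k^{p-d_k}\mapsto\sum_q\mathcal G^{p-q}[v_k(q)].$$
Only $|q|\le\bar k$ occur, so the indices $p-q$ are distinct modulo $P$.

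On block $\alpha$, the first term of (A.3) is $Q^{-1/2}\sum_pW^{\alpha p}z_k^{p-d_k}$. By the rule, its Gaussian part has covariance $(P/Q)\sum_q\mathbb Ev_k(q)v_j(q)$, and its remaining part is $(P/Q)v_k(0)$. This proves (A.1)–(A.2) for the block model, at load $P/Q$.

*Comparison.* Put $z=\Xi'^Tu'^k/(Qn)$. In the limit, each row block carries a fraction $1/Q$ of $\|u'^k\|^2$, and each residue class carries a fraction $1/P$ of $\|z\|^2$. The runs are exchangeable, so each fixed coordinate of $z$ tends to zero in probability.

Restrict $u'^k$ and $h'^k$ to the first $N$ rows. Then $J_{d_k}u'^k$ differs from $h'^k$ for four reasons:

1. the additional rows, which meet at most two blocks;
2. the normalization $Qn/N=1+O(1/P)$;
3. the change of shift and the additional columns, which involve one residue class of $z$ and $O(P)$ further coordinates;
4. the finitely many redrawn columns.

Since $\|\Xi\|,\|\Xi'\|=O(\sqrt N)$, the first three contribute $O(\sqrt{N/P})$ in norm. For a redrawn column $t$, the vanishing coordinate $z_t$ is replaced by $\xi^t\cdot u'^k/N=\mathbb E[U_k\xi^t]+O(P^{-1/2})$. This reproduces the second term of (A.3) to the same accuracy.

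The constants do not depend on $P$. By induction and the Lipschitz property, $\|h^k-h'^k\|=O(\sqrt{N/P})$ with probability tending to one. The recursion is continuous in the load, so we conclude by letting $P\to\infty$. ∎

### A.2 Networks and algorithms

Here approximation means that $\|u-u'\|^2\le\varepsilon N$ with probability tending to one, for any prescribed $\varepsilon>0$.

**Lemma A.2.**

*(a) Every layer state of a gated network can be approximated by the output of an admissible algorithm with values in $[-1,1]$.*

*(b) If $\gamma>1$, the output of every admissible algorithm without Gaussian inputs can be approximated by a field (2.2) of a gated network.*

*(c) At any load, the same holds for sums of polynomials in the kernels, without constant term, applied to affine functions of the signal.*

*Proof.* (a) An update is $\sigma_i=\operatorname{sign}(\tanh h_i-\zeta_i)$, where $\zeta_i$ is fresh and uniform on $[-1,1]$, hence a smooth function of a Gaussian. Replacing $h$ by an approximation $h'$ changes on average at most $\frac12\sum_i|h_i-h_i'|$ neurons. Replacing the sign by $\tanh(\cdot/\delta)$ then costs $O(\delta)$ in mean square. The kernels have bounded norm, so the claim follows by induction on the schedule.

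(b, c) Call a vector of a local algorithm *storable* if it can be approximated by linear combinations of layer states, and *injectable* if it can be approximated by fields. Both classes are linear spaces, since we may use disjoint subnetworks. The signal is storable, and so is the constant vector, by taking $\theta$ large. A kernel applied to a storable vector is injectable.

If $h$ is injectable, then $\tanh h$ is storable: update many layers with that field and average them. By Lemma A.1, $\varepsilon^{-1}\tanh(\varepsilon h)$ approximates $h$. So injectable vectors are storable, which proves (c).

For $\gamma>1$ the spectrum of $J^1_0$ stays in a compact subset of $(0,\infty)$ [18]. The identity is then approximated in norm by polynomials in $J_0^1$ without constant term, so storable vectors are injectable. Finally, linear combinations of hyperbolic tangents of affine functions are dense in $L^2$ of any finite measure [19]. Applying this to the limit law of Lemma A.1 shows inductively that every $u^k$ is storable, hence injectable. ∎

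## Appendix B. The optimal linear filter

Fix one channel. Suppose that we observe $o(t)=\sqrt\kappa\,\xi^t+\epsilon^t$, where $\kappa>0$ and the $\epsilon^t$ are independent standard Gaussian vectors. A *filter* is a finite family of real polynomials $M_t$ in $J_{-1},J_0,J_1$. For a finitely supported real sequence $a$, put
$$\operatorname{Err}(a,M)=\lim_{N\to\infty}\frac1N\,\mathbb E\Big\|\sum_ta_t\xi^t-\sum_tM_t\,o(t)\Big\|^2.$$
The *shift* of a monomial $J_{d_1}\cdots J_{d_n}$ is $d_1+\dots+d_n$. For $\gamma>1$, define $\Lambda(\kappa)$ by
$$\kappa=\frac{w\,\Phi_\gamma(w)}{1-w},\qquad1+\Lambda(\kappa)=\Phi_\gamma(w),\qquad0<w<\min(1,\gamma-1).\tag{B.1}$$
The first relation is an increasing bijection onto $(0,\infty)$. Thus $\Lambda$ is positive, continuous and increasing. For $\gamma>2$ its supremum is $\Phi_\gamma(1)-1=x_\infty$.

**Lemma B.**

*(i) If $\gamma>1$, every filter satisfies*
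$$\operatorname{Err}(a,M)\ge\frac{|a|^2}{1+\kappa+\Lambda(\kappa)}.$$
*For $a=\delta_0$, this value is approached by filters in which every monomial of $M_t$ has shift $-t$.*

*(ii) If $\gamma\le1$, then $\inf_M\operatorname{Err}(\delta_0,M)=0$. This remains true without constant terms and with $t$ restricted to any infinite set.*

### B.1 The free limit

The matrix $\Xi$ is an off-diagonal block of a Wigner matrix. Wigner matrices are asymptotically free from bounded deterministic matrices with a limiting joint law [20, Sec. 5.4]. So the expected mixed moments of $C=\Xi^T\Xi/N$ and $S^{\pm1}$ have the same limits as for complex Gaussian entries. In that case $C$ is unitarily invariant, hence asymptotically free from $S$.

We may therefore work in a von Neumann algebra with trace $\tau$, generated by a Marchenko–Pastur element $C$ and a Haar unitary $S$ free from it. Let $\Pi$ be the support projection of $C$, so that $\tau(\Pi)=\min(1,1/\gamma)$. Write $\|X\|_2^2=\tau(XX^*)$.

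Cyclic relabelling preserves the law of the patterns and fixes the kernels. Averaging over it gives
$$\operatorname{Err}(a,M)=\Big\|\sum_t(a_t-\sqrt\kappa M_t)C^{1/2}S^t\Big\|_2^2+\gamma\sum_t\|M_t\|_2^2.\tag{B.2}$$
Here the polynomials are evaluated at $J_d=C^{1/2}S^dC^{1/2}$. Constant terms are used only for $\gamma>1$ and are read as multiples of $\Pi$. We may allow complex coefficients, because taking real parts does not increase the error at finite $N$.

*Proof of (ii).* Now $\Pi=1$, and $S$ is the strong limit of $\mathbf 1_{C>\delta}S\mathbf 1_{C>\delta}$ as $\delta\to0$. Hence $S$ lies in the von Neumann algebra of the kernels, in which polynomials without constant term are $\|\cdot\|_2$-dense. For $T$ distinct times, approximate
$$M_t=\frac1{\sqrt\kappa\,T}\,C^{1/2}S^{-t}C^{-1/2}\mathbf 1_{C>\delta}.$$
For these operators, (B.2) is at most $\|C\|\,\tau(\mathbf 1_{C\le\delta})+\gamma\|C\|/(\kappa\delta T)$. Let $T\to\infty$ and then $\delta\to0$. ∎

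### B.2 Reduction to a Wiener filter

Let $\gamma>1$. Put $G=C/\gamma$, $A=\Pi S\Pi$ and $\Pi^\perp=1-\Pi$. Let $\operatorname{tr}=\gamma\tau$ be the normalized trace on the range of $\Pi$, where $G$ is invertible.

The product of a Haar unitary and an element free from it has spectral radius equal to its $2$-norm [21]. Since $\|S\Pi\|_2=\gamma^{-1/2}<1$, the norms $\|A^k\|$ decay exponentially.

The first term of (B.2) involves $J_k=C^{1/2}S^kC^{1/2}$ for arbitrary $k=t-t'$. Replace $S$ by $(\Pi+e^{i\varphi}\Pi^\perp)S$. This is again a Haar unitary free from $C$, so (B.2) keeps its value. The operators $J_0$, $J_{\pm1}$ and $M_t$ do not change at all. Averaging over $\varphi$ therefore replaces $J_k$ by $C^{1/2}A^kC^{1/2}$ for $k\ge0$, and $J_{-k}$ by its adjoint.

Define
$$\Omega(\theta)=G^{1/2}\Big(\Pi+\sum_{k\ge1}\big(e^{-ik\theta}A^k+e^{ik\theta}A^{*k}\big)\Big)G^{1/2},\qquad X=(1-A)^{-1}\Pi S\Pi^\perp.$$
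Since $\Pi S\Pi^\perp S^*\Pi=\Pi-AA^*$, we have $\Omega(0)=G^{1/2}XX^*G^{1/2}\ge0$. The trace-preserving automorphism $S\mapsto e^{-i\theta}S$ sends $\Omega(0)$ to $\Omega(\theta)$.

With $\hat a=\sum_ta_te^{it\theta}$ and $\hat M=\sum_tM_te^{it\theta}$, we obtain
$$\begin{aligned}\operatorname{Err}&=\int_0^{2\pi}\operatorname{tr}\big[(\hat a-\sqrt\kappa\hat M)\Omega(\hat a-\sqrt\kappa\hat M)^*+\hat M\hat M^*\big]\frac{d\theta}{2\pi}\\
&=\frac w\kappa|a|^2+\int_0^{2\pi}\operatorname{tr}\big[(\hat M-\hat M_\star)(1+\kappa\Omega)(\hat M-\hat M_\star)^*\big]\frac{d\theta}{2\pi},\end{aligned}$$
where
$$\hat M_\star=\sqrt\kappa\,\hat a\,\Omega(1+\kappa\Omega)^{-1},\qquad w=\operatorname{tr}\big[\kappa\Omega(0)(1+\kappa\Omega(0))^{-1}\big]\in(0,1).$$
Thus $\operatorname{Err}\ge|a|^2w/\kappa$.

For $a=\delta_0$, approximate $\hat M_\star(0)$ in norm by a polynomial in the kernels. This is possible because $A=C^{-1/2}J_1C^{-1/2}$ on the range of $\Pi$. Let $M_t$ be the part of this polynomial with shift $-t$. By the automorphism, $\hat M$ approximates $\hat M_\star$ uniformly in $\theta$, so the bound is approached.

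It remains to show that $w$ satisfies (B.1), for then $w/\kappa=1/(1+\kappa+\Lambda)$.

### B.3 Computation of $w$

We pass to $2\times2$ matrices over the algebra, with normalized trace $\tau_2$. For $\zeta>0$ put
$$\Sigma=\begin{pmatrix}0&S^*\\S&0\end{pmatrix},\qquad V=\frac1{\sqrt2}\begin{pmatrix}1\\S\end{pmatrix},\qquad e_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix},$$
$$B=\Pi^\perp\otimes1+\kappa G\otimes e_++\zeta\,\Pi\otimes e_-.$$
Then $P=VV^*=(1+\Sigma)/2$ is a projection. The operator $B$ is positive and invertible. It belongs to the algebra $\mathcal B$ of matrices $\left(\begin{smallmatrix}u&v\\v&u\end{smallmatrix}\right)$ whose entries are bounded functions of $C$.

Let $\ell_\zeta>0$ solve $\tau_2[\ell_\zeta(B+\ell_\zeta)^{-1}]=1/2$. We claim that
$$\tau_2\big[B'\,V(V^*BV)^{-1}V^*\big]=\tau_2\big[B'(B+\ell_\zeta)^{-1}\big]\qquad(B'\in\mathcal B).\tag{B.3}$$
This is an instance of subordination for free compressions [22], and we include a direct proof.

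Put $\Theta=(B-\ell_\zeta)(B+\ell_\zeta)^{-1}$, so that $\|\Theta\|<1$ and $\tau_2\Theta=0$. Let
$$\mathcal R=(2\ell_\zeta)^{-1}(1-\Theta)(1+\Sigma\Theta)^{-1}(1+\Sigma).$$
We have $(1-P)(1-\Theta)=(1-P)(1+\Sigma\Theta)$ and $PB(1-\Theta)=\ell_\zeta P(1+\Sigma\Theta)$. Therefore $(1-P)\mathcal R=0$ and $PB\mathcal R=P$, which means $\mathcal R=V(V^*BV)^{-1}V^*$.

Expand $\tau_2(B'\mathcal R)$ in a Neumann series. The first term is the right side of (B.3). Every other term has the form $\tau_2(B''\Sigma\Theta\Sigma\cdots\Theta\Sigma)$ with $B''\in\mathcal B$. In the entries of this product, opposite powers of $S$ are always separated by a diagonal entry of $\Theta$, which has trace zero. Split each remaining function of $C$ into its mean and its centred part. What is left are alternating products of nonzero powers of $S$ and centred functions of $C$, whose traces vanish by freeness. This proves (B.3).

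Explicitly,
$$V^*BV=\tfrac12(\Pi^\perp+S^*\Pi^\perp S)+\tfrac\kappa4(1+S)^*G(1+S)+\tfrac\zeta4(1-S)^*\Pi(1-S).$$
As $\zeta\to\infty$, its inverse converges strongly to the inverse of its compression to $\ker\Pi(1-S)$. This kernel is the range of $D=\Pi^\perp+X$. For $p=Dq$ with $q=\Pi^\perp q$, we have $\Pi p=\Pi Sp=Xq$, and hence $\|\Pi^\perp Sp\|=\|\Pi^\perp p\|=\|q\|$. It follows that
$$(V^*BV)^{-1}\to D(\Pi^\perp+\kappa X^*GX)^{-1}D^*,$$
with the inverse taken on the range of $\Pi^\perp$.

Take $B'=\kappa G\otimes e_+$ in (B.3). Then $D^*V^*B'VD=\kappa X^*GX$, which has the same spectral distribution away from zero as $\kappa\Omega(0)$. We conclude that $\operatorname{tr}[\kappa G(\ell_\zeta+\kappa G)^{-1}]\to w$. Since $0<w<1$, the numbers $\ell_\zeta$ converge to some $\ell\in(0,\infty)$, with
$$w=\operatorname{tr}\big[\kappa G(\ell+\kappa G)^{-1}\big].\tag{B.4}$$

In the limit, the equation defining $\ell_\zeta$ reads $2(\gamma-1)\ell/(1+\ell)+1-w=\gamma$. Hence $w<\gamma-1$ and
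$$\ell=\frac{\gamma-1+w}{\gamma-1-w}.$$
Under $\operatorname{tr}$, the operator $G$ has the Marchenko–Pastur law with mean one and ratio $1/\gamma$. The quadratic equation for its Stieltjes transform turns (B.4) into
$$\frac\kappa\ell=\frac{\gamma w}{(1-w)(\gamma-w)}.$$
The last two formulas give (B.1), which completes the proof of Lemma B. ∎

## Appendix C. Proof of Theorem 1

### C.1 Reduction to linear algorithms

In (A.1), $v_k(0)$ is a deterministic linear combination of $U_1,\dots,U_k$. So the algorithm can compute each $Y_k$. Conversely, each $U_k$ is a smooth function of $\omega$ and $Y_1,\dots,Y_{k-1}$.

Fix a channel, and let all step indices in this subsection refer to it. A variable is *divergence-free* if its expected derivative with respect to each $Z_j$ vanishes. By Gaussian integration by parts it is then uncorrelated with every $Z_j$, including later ones. The residuals
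$$R_k=U_k-\sum_{j<k}b_{kj}Y_j$$
are divergence-free. Substituting $U_k=R_k+\sum_jb_{kj}Y_j$ in (A.1)–(A.2) gives, by induction:

> $(\star)$ For given shifts $d_k$, the coefficients of the bits in the $Y_k$ and the covariances of the $Z_k$ are fixed polynomials in $\gamma$, $b_{kj}$, $\alpha_{kt}=\mathbb ER_k\xi^t$ and $\Gamma_{kj}=\mathbb ER_kR_j$.

**Lemma C.** *Let $\gamma>1$. Suppose that every $R$ in the span of $R_1,\dots,R_k$ satisfies*
$$\sum_t(\mathbb ER\xi^t)^2\le\frac\kappa{1+\kappa}\,\mathbb ER^2.$$
*Then every $Y=\sum_ta_t\xi^t+Z$ in the span of $Y_1,\dots,Y_k$ satisfies $|a|^2\le\Lambda(\kappa)\operatorname{Var}Z$. If $\gamma>2$, then $|a|^2\le x_\infty\operatorname{Var}Z$ holds without the hypothesis.*

*Proof.* The hypothesis says that $\Gamma-\frac{1+\kappa}\kappa\alpha\alpha^T$ is positive semidefinite. Let $\eta$ be an independent Gaussian vector with this covariance. With $o(t)$ as in App. B, set
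$$\tilde R_j=\kappa^{-1/2}\sum_t\alpha_{jt}\,o(t)+\eta_j.$$
The linear algorithm $\tilde U_j=\tilde R_j+\sum_{i<j}b_{ji}\tilde Y_i$, with the same shifts, has the same $b$, $\alpha$ and $\Gamma$. By $(\star)$ it produces a variable $\tilde Y$ with the same $a$ and $\operatorname{Var}Z$.

Assume $a\ne0$. Then $\tilde Y$ and $\sum_ta_to(t)$ are two observations of $\sum_ta_t\xi^t$ with independent noises. Their best linear combination has error
$$\frac{|a|^2}{1+\kappa+|a|^2/\operatorname{Var}Z},$$
read as zero if $\operatorname{Var}Z=0$. This combination is a filter plus independent centred noise, so Lemma B(i) gives the claim. The limits in probability and in expectation agree, because $\|\Xi\|/\sqrt N$ has bounded moments.

For the last statement, Bessel's inequality gives $\Gamma\succeq\alpha\alpha^T$. Repeat the construction with $\operatorname{Cov}\eta=\Gamma-\alpha\alpha^T$. The Gram matrix becomes $\Gamma+\alpha\alpha^T/\kappa$, and the bound holds for it with $\Lambda(\kappa)\le x_\infty$. Let $\kappa\to\infty$ and use $(\star)$. ∎

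### C.2 The optimal residual

In the single-site problem (2.3), put $e=\hat\xi_x-\sqrt x\,\mathcal E(x)\,y^1$. We have
$$\mathbb E\,\partial\hat\xi_x/\partial y^1=\sqrt x\,\mathcal E,\qquad\mathbb E\,\hat\xi_xy^1=\sqrt x,\qquad\mathbb E\hat\xi_x^2=1-\mathcal E.$$
These give
$$\mathbb Ee=0,\qquad\mathbb E\,\partial e/\partial y^1=0,\qquad\mathbb Ee\xi^1=w,\qquad\mathbb Ee^2=w(w+\mathcal E).\tag{C.1}$$
Thus $e/\sqrt{w\mathcal E}$ has the same second moments as $o(t)$, with
$$\kappa(x)=\frac{w(x)}{\mathcal E(x)}=\frac{w(x)(1+x)}{1-w(x)}.$$

We have $\Phi_\gamma(w(0))>1$, and $1/\Phi_\gamma(w(x))$ is continuous. Hence $\Phi_\gamma(w(x))>1+x$ for $x<x_*$. For $\gamma>1$, comparison with (B.1) gives
$$\Lambda(\kappa(x))>x\quad(x<x_*),\qquad\Lambda(\kappa(x_*))=x_*\quad(x_*<\infty).\tag{C.2}$$
To see the inequality, let $w'$ correspond to $\kappa(x)$ in (B.1). If $\Phi_\gamma(w')\le1+x$, then $w'\ge w(x)$. This would give $\Phi_\gamma(w(x))\le1+x$, a contradiction.

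### C.3 Upper bound

Let $x=x_*<\infty$, so that $\gamma>1$ and $x>0$. Consider an admissible algorithm. We prove by induction on the number of steps that $|a|^2\le x\operatorname{Var}Z$ on the span of the $Y_j$ of each channel.

Suppose that this holds before step $k$. Without changing the joint law of the bits and the $Y_j$, we can then write
$$Y_j=x^{-1/2}\sum_ta_{jt}\,y^{c_j,t}+\eta_j\quad(j<k),\qquad y^{c,t}=\sqrt x\,\xi^{c,t}+z^{c,t}.\tag{C.3}$$
Here the $z^{c,t}$ are independent standard Gaussians. The vector $\eta$ is an independent Gaussian, whose covariance on each channel is $\operatorname{Cov}Z-aa^T/x\succeq0$.

Let $c=c_k$, and let $R$ be a linear combination of the residuals of channel $c$ up to step $k$. It is a function of the signal, the $y$'s and independent noise. It is divergence-free, so $\mathbb ERz^{c,t}=0$.

Let $\hat\xi_t$ and $e_t$ be the variables of App. C.2 for channel $c$ at time $t$. Different times are independent, so $\mathbb ER\hat\xi_t=\mathbb ER\xi^{c,t}$. Therefore
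$$\mathbb ERe_t=(1-x\mathcal E)\,\mathbb ER\xi^{c,t}=(w+\mathcal E)\,\mathbb ER\xi^{c,t}.$$
The $e_t$ are orthogonal. Bessel's inequality and (C.1) give
$$\sum_t(\mathbb ER\xi^{c,t})^2\le\frac w{w+\mathcal E}\,\mathbb ER^2=\frac{\kappa(x)}{1+\kappa(x)}\,\mathbb ER^2.$$
Lemma C and (C.2) complete the induction.

So (C.3) holds for all steps, and any output $U\in[-1,1]$ satisfies $\mathbb EU\xi^{c,0}\le\mathbb E|\hat\xi_{x_*}|$. This number is below one because $\mathcal E(x_*)>0$. Lemma A.2(a) transfers the bound to gated networks.

### C.4 Construction

*The case $\gamma>1$.* Say that $x$ is *attained* if, for every finite set of times, an admissible algorithm without Gaussian inputs produces variables
$$y^{c,t}=\sqrt x\,\xi^{c,t}+z^{c,t}$$
with independent standard Gaussian noises, each $y^{c,t}$ being a linear combination of the $Y_j$ of channel $c$. We count $x=0$ as attained, since no $y$ is then needed.

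Suppose that $x$ is attained. For each channel, form the variables $e_t/\sqrt{w\mathcal E}$. They are allowed functions, after smooth interpolation between the finitely many values of $s$. By (C.1) they are divergence-free. Their second moments, among themselves and with the bits of the channel, are those of the $o(t)$ with $\kappa=\kappa(x)$.

Apply to them a nearly optimal filter from Lemma B(i), translated to each required time. The new steps have $b_{kj}=0$ for all old steps $j$ of the channel, and their residuals are linear combinations of the inputs. By $(\star)$, the new $Y$'s have the same coefficients and noise covariances as for the Gaussian inputs $o(t)$.

Give $o(t)$ and $\xi^t$ the grade $t$, and let $J_d$ raise the grade by $d$. Evaluate the monomials separately, so that every vector has a grade. Induction in (A.1)–(A.2) shows that $v_k(p)$ has the grade of $H_k$ minus $p$, and that variables of different grades are uncorrelated. Since $M_t$ has shift $-t$, the filter centred at time $t$ returns
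$$a'\,o(t)+a\,\xi^t+Z^{(t)},$$
with constants $a,a'$ and independent, identically distributed Gaussians $Z^{(t)}$.

Its error is at least $1/(1+\kappa+a^2/\operatorname{Var}Z^{(t)})$. Lemma C gives $a^2\le\Lambda(\kappa)\operatorname{Var}Z^{(t)}$. The variance is positive, since otherwise $a=0$ and the error would be at least $1/(1+\kappa)$. Near-optimality therefore makes $a^2/\operatorname{Var}Z^{(t)}$ arbitrarily close to $\Lambda(\kappa)$.

Subtracting the first term and rescaling, we attain values arbitrarily close to $\Lambda(\kappa(x))$. Noises of different channels are independent by (A.2). By (C.2) and continuity, the supremum of the attained values is at least $x_*$.

By Lemma A.2(b), we can drive an output layer with the field $\beta\hat\xi_x$. As $\beta\to\infty$, its magnetization tends to $\mathbb E|\hat\xi_x|$. This quantity is continuous and nondecreasing in $x$, and tends to one as $x\to\infty$. This matches the upper bound.

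*The case $\gamma\le1$.* Here $x_*=\infty$. With $r=\mathbb Es\xi^1>0$, the variables
$$\frac{s(t)-\mathbb Es}{\sqrt{\operatorname{Var}s-r^2}}$$
have the second moments of the $o(t)$ for some $\kappa>0$. By $(\star)$ and Lemma B(ii), a filter without constant terms estimates $\xi^{c,0}$ with arbitrarily small error. Lemma A.2(c) concludes the proof. ∎

## Appendix D. Proofs for the applications

### D.1 Proof of Theorem 2

Write $\chi$ for the slow sequence and $\eta$ for the fast one.

*Loads above two.* The last statement of Lemma C does not depend on how the signal is formed. It gives the representation (C.3) with $x=x_\infty$. The two configurations
$$(\chi^0,\eta^0,\dots,\eta^{\Delta-1})=\pm(1,-1,\dots,-1)$$
produce the same signal and have total probability $2^{-\Delta}$. Even when all other bits are revealed, the best test between them fails with probability $\frac12\operatorname{erfc}\sqrt{(\Delta+1)x_\infty/2}$. They differ in both $\chi^0$ and $\eta^0$. With Lemma A.2(a), this proves the bound.

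*Loads up to two.* At the ticks $t\in\Delta\mathbb Z$, both sequences show a new pattern each time. For $\gamma\le1$, the last part of App. C.4 applies to these ticks, for either channel.

Let $1<\gamma\le2$. The linear signal determines the sign signal, so it suffices to treat the latter. We run App. C.4 for one channel at a time.

For $\chi^j$, condition on $s(\Delta j)$ and on its own Gaussian observation. These data are independent for different $j$.

For $\eta^t$, suppose first that the slow patterns in the window are known. Condition on $s(t)$, on $\chi^{\lfloor t/\Delta\rfloor}$ and on the Gaussian observation of $\eta^t$. Given the slow patterns, the pairs $(e_t,\eta^t)$ are independent and centred. So they have the second moments that App. C.4 requires. The resulting algorithm is Lipschitz in the slow patterns, and we may replace them by sufficiently accurate estimates.

It remains to check, for these two single-site problems, that $\Phi_2(w(x))>1+x$ for all $x\ge0$. This is equivalent to
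$$(1+x)^3\mathcal E^2+(1+x)(3+x)\,\mathcal E<4.\tag{D.1}$$

In both problems the discrete information either reveals the bit or takes a single ambiguous value. That value occurs together with the bit $\pm1$ with probability $\pi_\pm$. We have $(\pi_+,\pi_-)=(\frac12,\frac14)$ for the slow channel and $(\frac14,\frac14)$ for the fast one. Bayes' formula gives
$$\mathcal E(x)=2\sqrt{\pi_+\pi_-}\;e^{-x/2}\;\mathbb E\operatorname{sech}\Big(\sqrt x\,z+\tfrac12\log\frac{\pi_+}{\pi_-}\Big).$$

Recall that $\operatorname{sech}u=\mathbb E\exp(-u^2/2V^2)$, where $V^{-2}$ is the exit time of Brownian motion from $[-1,1]$. Integrating over $u$ gives $\mathbb EV=\sqrt{\pi/2}$. For every real $b$, Gaussian integration and the concavity of $V\mapsto V/\sqrt{V^2+x}$ give
$$\mathbb E\operatorname{sech}(\sqrt x\,z+b)\le\mathbb E\frac V{\sqrt{V^2+x}}\le\Big(1+\frac{2x}\pi\Big)^{-1/2}.$$
Since $4\pi_+\pi_-\le\frac12$ and $4/\pi>5/4$, it follows that
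$$\mathcal E^{-2}\ge\big(2+\tfrac54x\big)e^x\ge2+\tfrac{13}4x+\tfrac94x^2+\tfrac{23}{24}x^3+\tfrac7{24}x^4+\tfrac5{96}x^5.$$
Consequently,
$$\begin{aligned}
\mathcal E^{-2}-(1+x)^3&\ge\big(1-\tfrac34x^2+\tfrac7{24}x^4\big)+x\big(\tfrac14-\tfrac1{24}x^2+\tfrac5{96}x^4\big)>0,\\
9\,\mathcal E^{-2}-(1+x)^2(3+x)^2&\ge9-\tfrac74x^2+\tfrac{13}8x^4>0,
\end{aligned}$$
because the three quadratics in $x^2$ have negative discriminant. The two terms of (D.1) are thus below $1$ and $3$, respectively. ∎

### D.2 Proof of Theorem 3

Theorem 1 gives $\gamma_c\ge1$. Let
$$\mathcal E_0(x)=1-\mathbb E\tanh^2(x+\sqrt x\,z)=1-x+x^2-\tfrac53x^3+O(x^4)$$
be the error when the signal is not observed. The function $w_0=1-(1+x)\mathcal E_0$ equals $\frac23x^3+O(x^4)$ near zero, is positive for $x>0$, and tends to one at infinity.

Since $s$ is binary,
$$w(x)=w_0(x)+(1+x)\,\delta_L(x),\qquad\delta_L(x)=\mathbb E\,\frac{\operatorname{Cov}(\xi^1,s\mid y)^2}{\operatorname{Var}(s\mid y)}.$$
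Given $y$, the bits are independent with means $t_c=\tanh(\sqrt x\,y^c)$. Bessel's inequality gives $\sum_c\operatorname{Cov}(\xi^c,s\mid y)^2\le\operatorname{Var}(s\mid y)$. Moreover,
$$\operatorname{Cov}(\xi^c,s\mid y)=(1-t_c^2)\;\mathbb P\Big(\sum_{c'\ne c}\xi^{c'}\in\{-1,0\}\ \Big|\ y\Big).$$

Let $L\to\infty$ and $x\to0$. The $t_c$ are independent and symmetric with $\mathbb Et_c^2\to0$. So $L^{-1/2}\sum_ct_c$ and $L^{-1}\sum_ct_c^2$ tend to zero in probability. Exactly one of $-1,0$ has the right parity. By the local limit theorem for sums of independent Bernoulli variables, the probability above is $(1+o(1))\sqrt{2/(\pi L)}$, uniformly in $c$. Also $\operatorname{Var}(s\mid y)\to1$. Bounded convergence gives $L\,\delta_L(x)\to2/\pi$.

Now let $\varepsilon=\gamma-1$ be a fixed positive multiple of $L^{-2/3}$. By Theorem 1, demodulation fails exactly when $\Phi_\gamma(w(x))\le1+x$ for some $x$. This inequality is equivalent to
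$$w<\varepsilon\qquad\text{and}\qquad w\Big[1+(1+x)\Big(1+\frac{\varepsilon-w}\gamma\Big)\Big]\le\varepsilon x.$$
The first condition forces $x\to0$, because $w\ge w_0$. The second then becomes
$$\varepsilon\ge(1+o(1))\,\frac2x\Big(\frac2{\pi L}+\frac23x^3\Big).$$
The minimum of the leading expression is $(12/\pi L)^{2/3}$. It is reached at $x^3=3/(2\pi L)$, where $w=O(1/L)$ is indeed below $\varepsilon$. This proves both bounds on $\gamma_c$. ∎

### D.3 Proof of Theorem 4

Apply Lemma A.1 with the sign replaced by $\tanh(\beta\,\cdot)$. All shifts equal $+1$, so $v_k(0)=0$. The field that produces $\sigma(t)$ is then a multiple of $\xi^{1,t}$ plus an independent Gaussian of variance at least $\gamma\lambda^2$. Its law has a bounded density, so we may let $\beta\to\infty$, by induction on $t$.

Let $q_t$ be the ratio between that multiple and the standard deviation of the Gaussian. Then $m_t=\operatorname{erf}(q_t/\sqrt2)$. The variable $U=\sigma(t)+\lambda s(t)$ has
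$$\mathbb EU\xi^{1,t}=m_t+\lambda r,\qquad\mathbb EU^2=1+\lambda^2+2\lambda rm_t.$$
For $t\ge1$, (A.2) shows that the next field has noise variance $\gamma\,\mathbb EU^2+\frac2\pi e^{-q_t^2}$. Hence $q_1=\lambda r/\sqrt{\gamma(1+\lambda^2)}$ and $q_{t+1}=\mathcal F(q_t)$, where
$$\mathcal F(q)=\frac{\operatorname{erf}(q/\sqrt2)+\lambda r}{\sqrt{\gamma\big(1+\lambda^2+2\lambda r\operatorname{erf}(q/\sqrt2)\big)+\frac2\pi e^{-q^2}}}.$$
For $\lambda=0$ this is the recursion of [7]. The map is increasing and bounded, so $q_t$ converges.

Take $\lambda^2=\frac12$ and $\gamma=\rho L^{-1/3}$. Then $q_1=O(\gamma)$. Uniformly for bounded $u\ge0$,
$$\mathcal F(u\sqrt\gamma)-u\sqrt\gamma=\gamma^{3/2}\Big(\frac{u^3}3-\frac{3\pi}8u+\frac1{\sqrt{2\rho^3}}+o(1)\Big).\tag{D.2}$$
The cubic is smallest at $u_0=\sqrt{3\pi/8}$. Its value there is positive for $\rho<\rho_c$ and negative for $\rho>\rho_c$.

If $\rho>\rho_c$, monotonicity gives $q_t\le u_0\sqrt\gamma$ for all $t$ when $L$ is large. The magnetization therefore tends to zero.

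If $\rho<\rho_c$, fix $\bar q>0$. On $[0,\bar q]$,
$$\mathcal F(q)\ge(1-O(\gamma))\,e^{q^2/2}\int_0^qe^{-v^2/2}dv\ge(1-O(\gamma))\Big(q+\frac{q^3}3\Big).$$
So $\mathcal F(q)>q$ on $[u_1\sqrt\gamma,\bar q]$ for a large constant $u_1$. By (D.2), the same holds on $[0,u_1\sqrt\gamma]$. Thus $\lim_tq_t\ge\bar q$ for large $L$. Since $\bar q$ is arbitrary, the magnetization tends to one. ∎
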